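\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Distributed Adaptive Attitude\\[2pt] Synchronization along Regular Solutions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

{\noindent\small {\bf Abstract}: This paper revisits the two distributed adaptive controllers of Li and Duan for spacecraft with unknown inertia matrices, over a graph with a directed spanning tree. One elementary argument covers both leaderless synchronization and tracking. Along every solution that exists for all time, the attitude errors tend to zero and the rate errors are square integrable. The rate errors tend to zero exactly when they are uniformly continuous, which is so under the regularity that the original proofs tacitly use. Examples show that neither global existence nor uniform continuity is automatic in the leaderless case, so the original statement is false without a proviso. For tracking over an acyclic graph, with a reference bounded together with its first two derivatives, no proviso is needed.}

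\section{Introduction}

Consensus of integrator agents over directed graphs is well understood \cite{om,rb}. Attitude synchronization is harder, because the dynamics of a spacecraft are nonlinear and its inertia is seldom known exactly.

Adaptive tracking for a single manipulator is solved in \cite{sl} and carried over to a single spacecraft in \cite{sd}. Networks of uncertain manipulators with undirected graphs are treated in \cite{cheng}, spacecraft on a bidirectional ring in \cite{chung}, and distributed synchronization and tracking of rigid bodies in \cite{ren}. Li and Duan \cite{ld} propose adaptive controllers for spacecraft on any graph with a directed spanning tree. Their Theorem 1 asserts leaderless synchronization of attitudes and attitude rates, and their Theorem 2 asserts tracking of a virtual leader. A different adaptive design for networks of Euler--Lagrange systems is given in \cite{nuno}. The controllers of \cite{ld} use the accelerations of neighbors, so a cycle in the graph creates an algebraic loop. Such loops are studied for vehicle platoons in \cite{liu}.

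This paper gives a simpler convergence proof for the controllers of \cite{ld}. The original argument uses a Lagrangian reformulation with three structural properties, the spectral lemma for graph Laplacians from \cite{rb}, and LaSalle's invariance principle, followed by a second proof for tracking. None of these is needed here. Each spacecraft drives its own local error to zero however its neighbors move. The local errors away from a root of the graph determine all attitude differences. Hence the motion of the root is irrelevant, and the two theorems have the same proof.

The statements of \cite{ld} cannot be proved as literally written, since Section 5 gives counterexamples. Theorem 1 is proved here for all the graphs, inertias and gains allowed in \cite{ld}, and for every solution to which LaSalle's principle applies. These solutions are called regular below. Convergence of the attitudes is proved for every solution that exists for all time, and convergence of the rates is then characterized exactly. The tracking theorem is treated in the same way.

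The individual tools are classical. The Lyapunov function is that of \cite{sl}, used also in \cite{ld}, and the advantage of writing the regressor in body coordinates is pointed out in \cite{fossen}. The square-integrability argument follows \cite{os}, the graph lemma is the diagonal dominance argument of \cite{taussky}, and the last step is the direct proof of Barbalat's lemma in \cite{fw}. What is added is their arrangement into one proof that needs no boundedness for the attitude claim, together with the counterexamples.

Section 2 contains the model and the graph lemma. Sections 3 and 4 treat synchronization and tracking. Section 5 gives the examples, and Section 6 the conclusions.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I_n$ is the identity matrix, and $L^2$ is the space of square-integrable functions on $[0,\infty)$. The skew-symmetric matrix $S(x)$ is defined by $S(x)y=x\times y$. Limits are taken as $t\to\infty$.

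\section{Preliminaries and Problem Formulation}

Spacecraft $i\in\{1,\dots,N\}$ has attitude $\sigma_i\in\mathbf{R}^3$ in modified Rodrigues parameters, body angular velocity $\omega_i$, and control torque $u_i$. Its motion obeys
\begin{equation}\label{dyn}
J_i\dot\omega_i=S(J_i\omega_i)\omega_i+u_i,\qquad \dot\sigma_i=G_i\omega_i,
\end{equation}
where
$$G_i=\frac12\left(\frac{1-\|\sigma_i\|^2}{2}I_3-S(\sigma_i)+\sigma_i\sigma_i^T\right).$$
The matrix $G_i$ is $(1+\|\sigma_i\|^2)/4$ times an orthogonal matrix, so it is invertible. The inertia $J_i$ is constant, symmetric, positive definite and unknown. Write $J_i=J(\theta_i)$, where $J(\vartheta)$ is the symmetric matrix whose entries $11,12,13,22,23,33$ are the components of $\vartheta\in\mathbf{R}^6$.

The communication graph $\mathcal G$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a \emph{parent} of $i$. A \emph{root} is a node with a directed path to every other node; it may itself have parents. Thus $\mathcal G$ has a directed spanning tree exactly when it has a root. For each node $i$ with a parent, put $p_{ij}=a_{ij}/\sum_k a_{ik}$.

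\medskip
{\bf Lemma 1}. Let $\ell$ be a root. There are constants $q_{ik}$ such that, for any vectors $x_j$ assigned to the nodes,
$$x_i-x_\ell=\sum_{k\ne\ell}q_{ik}\Big(x_k-\sum_j p_{kj}x_j\Big),\qquad i\ne\ell.$$

{\bf Proof}. It suffices to treat scalars and, after subtracting $x_\ell$ from every value, to take $x_\ell=0$. The claim is then that the linear map $(x_k)_{k\ne\ell}\mapsto(x_k-\sum_jp_{kj}x_j)_{k\ne\ell}$ is invertible. In its kernel, each $x_k$ with $k\neq\ell$ is a weighted average of the values at its parents. So if $|x_k|$ is maximal, the maximum is also attained at every parent of $k$. Walking backward along a path from $\ell$ gives $\max_k|x_k|=|x_\ell|=0$. \hfill$\blacksquare$

\section{Distributed Adaptive Attitude Synchronization}

In this section $\mathcal G$ is \emph{leaderless}: every node has a parent.

\medskip
{\bf Definition 1}. A motion \emph{synchronizes} if $\sigma_i-\sigma_j\to0$ and $\dot\sigma_i-\dot\sigma_j\to0$ for all $i,j$.
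\medskip

Fix positive-definite gains $\Lambda_i,K_i\in\mathbf{R}^{3\times3}$ and symmetric positive-definite gains $\Gamma_i\in\mathbf{R}^{6\times6}$. Define
\begin{equation}\label{err}
e_i=\sigma_i-\sum_jp_{ij}\sigma_j,\qquad s_i=\dot e_i+\Lambda_ie_i,\qquad z_i=G_i^{-1}s_i,\qquad \nu_i=\omega_i-z_i,
\end{equation}
and let $W_i\in\mathbf{R}^{3\times6}$ be given by
\begin{equation}\label{reg}
W_i\vartheta=J(\vartheta)\dot\nu_i-S(J(\vartheta)\omega_i)\nu_i,\qquad\vartheta\in\mathbf{R}^6.
\end{equation}
The controller and the updating law for the estimate $\hat\theta_i$ are
\begin{equation}\label{con}
u_i=W_i\hat\theta_i-G_i^TK_is_i,\qquad \dot{\hat\theta}_i=-\Gamma_iW_i^Tz_i.
\end{equation}
These are the laws (10) and (11) of \cite{ld}, whose regressor is $Y_i=G_i^{-T}W_i$.\footnote{In \cite{ld}, $Y_i$ is defined by $Y_i\theta_i=H_i^*\dot v_i+C_i^*v_i$, identically in $\theta_i$. Here $v_i=\dot\sigma_i-s_i=G_i\nu_i$, $H_i^*=G_i^{-T}J_iG_i^{-1}$ and $C_i^*=-H_i^*\dot G_iG_i^{-1}-G_i^{-T}S(J_i\omega_i)G_i^{-1}$. On substitution the terms in $\dot G_i$ cancel, which leaves $Y_i=G_i^{-T}W_i$. The arXiv text misprints the sign of the first term of $C_i^*$ and the corresponding term in its expansion of $Y_i$. The form given here is the one that its equations (2) and (9) require.}

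A \emph{solution} of (\ref{dyn})--(\ref{con}) has $\sigma_i\in C^2$ and $\hat\theta_i\in C^1$. It is \emph{global} if it is defined on $[0,\infty)$. Since $\nu_i=G_i^{-1}(\sum_jp_{ij}\dot\sigma_j-\Lambda_ie_i)$, the torque $u_i$ contains the accelerations of the parents of $i$. Substitution into $\ddot\sigma_i=G_i\dot\omega_i+\dot G_i\omega_i$ gives
\begin{equation}\label{loop}
\ddot\sigma_i-B_i\sum_jp_{ij}\ddot\sigma_j=f_i,\qquad B_i=G_iJ_i^{-1}J(\hat\theta_i)G_i^{-1},
\end{equation}
where $f_i$ is a smooth function of the state $(\sigma_k,\dot\sigma_k,\hat\theta_k)_{k\le N}$. Let $D=I_{3N}-(p_{ij}B_i)_{i,j\le N}$, and let $\Omega$ be the open set of states at which $D$ is invertible. The state determines the accelerations exactly on $\Omega$, and there the closed loop is a smooth differential equation. A global solution is \emph{regular} if it stays in a compact subset of $\Omega$. This is the hypothesis needed for the appeal to LaSalle's principle in \cite{ld}.

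\medskip
{\bf Theorem 1}. Let the leaderless graph $\mathcal G$ have a directed spanning tree. Along every global solution of (\ref{dyn})--(\ref{con}), and for all $i,j$:
\begin{itemize}
\item[(a)] $\sigma_i-\sigma_j\to0$ and $\dot\sigma_i-\dot\sigma_j\in L^2$;
\item[(b)] $\dot\sigma_i-\dot\sigma_j\to0$ if and only if $\dot\sigma_i-\dot\sigma_j$ is uniformly continuous.
\end{itemize}
In particular, every global solution with bounded accelerations $\ddot\sigma_i$ synchronizes, and so does every regular solution.

\medskip
{\bf Proof}. Fix a root $\ell$ and a node $i\ne\ell$, and put $\tilde\theta_i=\theta_i-\hat\theta_i$. By (\ref{dyn})--(\ref{con}),
$$J_i\dot z_i=S(J_i\omega_i)z_i-W_i\tilde\theta_i-G_i^TK_is_i,\qquad \Gamma_i^{-1}\dot{\tilde\theta}_i=W_i^Tz_i.$$
Multiply these equations by $z_i^T$ and $\tilde\theta_i^T$ and add. Since $S(J_i\omega_i)$ is skew symmetric,
\begin{equation}\label{energy}
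\dot V_i=-s_i^TK_is_i,\qquad\text{where}\quad V_i=\tfrac12z_i^TJ_iz_i+\tfrac12\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i\ge0.
\end{equation}
Hence $s_i\in L^2$. Choose $\lambda>0$ with $x^T\Lambda_ix\ge\lambda\|x\|^2$ for all $x$. Then
\begin{equation}\label{filter}
\frac{d}{dt}\|e_i\|^2=2e_i^T(s_i-\Lambda_ie_i)\le\lambda^{-1}\|s_i\|^2-\lambda\|e_i\|^2.
\end{equation}
Integration gives $e_i\in L^2$, and so $\dot e_i=s_i-\Lambda_ie_i\in L^2$. Thus $\|e_i\|^2$ and its derivative are both integrable, which forces $e_i\to0$. By Lemma 1, every difference of two attitudes is a fixed linear combination of the errors $e_k$, $k\ne\ell$. This proves (a).

For (b), let $\delta$ be such a difference. For every $h>0$,
$$\|\dot\delta(t)\|\le\frac{\|\delta(t+h)-\delta(t)\|}{h}+\max_{0\le\tau\le h}\|\dot\delta(t+\tau)-\dot\delta(t)\|.$$
If $\dot\delta$ is uniformly continuous, let $t\to\infty$ and then $h\to0$ to obtain $\dot\delta\to0$. Conversely, a continuous function on $[0,\infty)$ that tends to zero is uniformly continuous. Finally, bounded accelerations make $\dot\delta$ Lipschitz, and (\ref{loop}) bounds the accelerations on every compact subset of $\Omega$. \hfill$\blacksquare$

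\medskip
{\bf Remark 1}. The proof uses no equation of motion for the root, so (a) and (b) hold when $\sigma_\ell$ is an arbitrary $C^2$ function. Part (a) needs no bound on attitudes, rates or accelerations.

\section{Distributed Adaptive Attitude Tracking}

Let $\sigma^r\in C^2$ be a reference attitude, with $\sigma^r$, $\dot\sigma^r$ and $\ddot\sigma^r$ bounded. To an arbitrary graph on the $N$ spacecraft, add a virtual leader $N+1$ that has no parents, and set $\sigma_{N+1}=\sigma^r$. The tracking laws (20) and (21) of \cite{ld} are (\ref{err})--(\ref{con}) with all sums, including the one defining $p_{ij}$, extended to $N+1$. Equation (\ref{loop}) still holds, with $f_i$ depending also on $\sigma^r$ and $\dot\sigma^r$. The definitions of $D$ and $\Omega$ are unchanged.

\medskip
{\bf Definition 2}. A motion \emph{tracks} $\sigma^r$ if $\sigma_i-\sigma^r\to0$ and $\dot\sigma_i-\dot\sigma^r\to0$ for all $i$.

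\medskip
{\bf Theorem 2}. Let $\sigma^r$ be as above, and let node $N+1$ be a root.
\begin{itemize}
\item[(a)] Along every global solution, $\sigma_i-\sigma^r\to0$ and $\dot\sigma_i-\dot\sigma^r\in L^2$. The solution tracks $\sigma^r$ if and only if all $\dot\sigma_i-\dot\sigma^r$ are uniformly continuous.
\item[(b)] Every maximal solution along which $D^{-1}$ exists and is bounded is global and tracks $\sigma^r$.
\item[(c)] If the graph has no directed cycle, every initial state has a unique maximal solution, which is global and tracks $\sigma^r$.
\end{itemize}

{\bf Proof}. Part (a) is the proof of Theorem 1 with $\ell=N+1$.

For (b), work on the interval of existence. Identity (\ref{energy}) bounds $z_i$, $\hat\theta_i$ and $\int\|s_i\|^2$. Then (\ref{filter}) bounds $e_i$, and Lemma 1 bounds $\sigma_i$. Hence $\dot e_i=G_iz_i-\Lambda_ie_i$ is bounded, and so is $\dot\sigma_i$, again by Lemma 1. As $D^{-1}$ is bounded, the state stays in a compact subset of $\Omega$, so the solution is global. Now (\ref{loop}) bounds $\ddot\sigma_i$, and (a) applies.

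For (c), number the spacecraft so that parents precede their children. Then $D$ is block triangular with identity blocks on the diagonal, so $\det D=1$ everywhere. This gives local existence and uniqueness. It also shows that $D^{-1}$ is bounded on bounded sets. The bounds on the state in the previous paragraph did not use $D$, so (b) applies. \hfill$\blacksquare$

\medskip
{\bf Remark 2}. The tracking proof in \cite{ld} asserts that the $\dot s_i$ are bounded, without addressing the loop (\ref{loop}). Whenever that assertion holds along a global solution, $\dot e_i=s_i-\Lambda_ie_i$ is uniformly continuous, and Lemma 1 and part (a) give tracking. So Theorem 2 covers every solution for which the original proof is valid.

\section{Examples}

The following exact examples show that the theorems of \cite{ld} need a proviso. In all of them $J_i=\Lambda_i=K_i=I_3$, $\Gamma_i=I_6$ and $n=[1,0,0]^T$, and unlisted weights are zero. If $\sigma_i=xn$, then $G_in=G_i^Tn=gn$ with $g=(1+x^2)/4$.

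\medskip
{\bf Example 1} (finite escape). Let $N=2$ and $a_{12}=a_{21}=1$. Then
$$\sigma_1=\sigma_2=\tan(t/4)\,n,\qquad\omega_i=n,\qquad\hat\theta_i=0,\qquad u_i=0$$
is a solution. Along it $D=I_6$, so it is the only solution with its initial state. It reaches the singularity of the attitude parameters at $t=2\pi$. Global existence must therefore be assumed in Theorem 1.

\medskip
{\bf Example 2} (a global solution whose rates do not synchronize). Let $N=3$ and $a_{12}=a_{21}=a_{31}=1$. This graph is leaderless and has root 1. If spacecraft 1 and 2 have exact estimates, any common smooth motion $\sigma_1=\sigma_2$ satisfies their equations, because then $z_i=0$ and $\nu_i=\omega_i$ for $i=1,2$. This freedom will be used to give spacecraft 3 a sequence of ever shorter jolts.

Suppose that smooth scalar functions $x,y,z,\nu$ on $[0,\infty)$ satisfy
\begin{equation}\label{scalar}
\dot x=(\nu+z)g,\qquad\dot z=-y\dot\nu-g^2z,\qquad\dot y=z\dot\nu.
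\end{equation}
Define $e$ by $\dot e+e=gz$ and $e(0)=0$, and set
$$\sigma_3=xn,\qquad\sigma_1=\sigma_2=(x-e)n,\qquad J(\hat\theta_3)=\mathrm{diag}(1-y,1,1).$$
Then $e_3=en$, $z_3=zn$ and $\nu_3=\nu n$. Moreover $W_3\hat\theta_3=(1-y)\dot\nu n$ and $z_3^TW_3\vartheta=z\dot\nu\vartheta_1$. So (\ref{dyn}) and (\ref{con}) for spacecraft 3 reduce to (\ref{scalar}), and a global solution results.

To solve (\ref{scalar}), introduce a new time $\tau$ by $d\tau=g^2dt$. With primes denoting $d/d\tau$, the system becomes
\begin{equation}\label{scalar2}
gx'=\nu+z,\qquad z'=-y\nu'-z,\qquad y'=z\nu'.
\end{equation}
Choose a smooth function $\phi:[0,\infty)\to[0,\pi/2]$, made of narrow bumps, such that $\phi(k)=\pi/2$ for $k=1,2,\dots$ and $\int_0^\infty(1+\tau)\phi\,d\tau<\infty$. Put
$$R=\exp\Big(-\int_0^\tau\sin^2\phi\Big),\qquad z=R\sin\phi,\qquad y=R\cos\phi,$$
$$\nu=-\phi+\int_\tau^\infty\sin\phi\cos\phi,\qquad\frac x4+\frac{x^3}{12}=\int_0^\tau(\nu+z).$$
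Differentiation verifies (\ref{scalar2}). Since $\int_0^\infty(|\nu|+|z|)\,d\tau\le\int_0^\infty(2+\tau)\phi\,d\tau<\infty$, the function $x$ is bounded. Hence $t=\int_0^\tau g^{-2}$ is a smooth change of time from $[0,\infty)$ onto $[0,\infty)$.

Now $R$ decreases to a limit $R_\infty>0$, so $gz\ge R_\infty/4$ at $\tau=1,2,\dots$. On the other hand, $e\to0$ by Theorem 1(a). Therefore
$$\dot\sigma_3-\dot\sigma_1=(gz-e)\,n\not\to0.$$
This solution is smooth and global, and its attitudes, rates and estimates are bounded. It is not regular, because $D$ is singular along it.

\medskip
{\bf Example 3} (a tracking problem with no solution). Let $N=2$, with leader 3, weights $a_{12}=a_{13}=a_{21}=1$ and reference $\sigma^r=(1-\cos t)n$. Start from $\sigma_i=\omega_i=0$, $J(\hat\theta_1)=2I_3$ and $J(\hat\theta_2)=I_3$. At $t=0$ the quantities $e_i,\dot e_i,\nu_i,\dot G_i$ all vanish, so $f_i=0$. Equation (\ref{loop}) then reads $\ddot\sigma_1=\ddot\sigma_2+n$ and $\ddot\sigma_2=\ddot\sigma_1$, which is impossible. Thus Theorem 2(c) does not extend to all graphs with cycles.

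\section{Conclusions}

One energy identity for each spacecraft and a maximum principle on the graph give attitude convergence for both controllers of \cite{ld}, along every global solution. The rate errors converge exactly when they are uniformly continuous, and this includes every case that the original proofs justify. In the leaderless case this condition can fail. It is not decided here whether it can fail for a global tracking solution on a graph with cycles, or for a global leaderless solution that remains in $\Omega$ without being regular.

\end{document}
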